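# The price of portable collective communication in array redistribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Array redistributions in SPMD programs are commonly compiled to `alltoall`, `allgather` and `allpermute` collectives. Rink, Paszke, Vytiniotis and Schmid synthesize sequences of these operations whose data transfer is optimal up to one final permutation. We show that, in the worst case, essentially none of the cost of this permutation can be saved without issuing polynomially many permutations.

We consider programs that copy array elements and have unlimited memory. They may apply any number of `alltoall` and `allgather` operations to arbitrary buffers and device groups, and may use at most $k$ permutations. Cost is the average amount of data sent per device. Point-to-point transfers cost at most the output tile size $L$. For moving a matrix from row tiles to block tiles on an $A^{\ell-1}\times A$ mesh, and every $k\le A$, we prove that the optimal cost is

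$$\Big(1+\Big(1-\frac kA\Big)\frac{\ell-1}{\ell+1}-O\Big(\frac1{\ell^2A}\Big)\Big)L .$$

We also prove that these examples are extremal up to a constant factor in the saving. For $N$ devices with $N$ a power of two, $1\le k\le N$, and sufficiently large tiles, the worst-case cost over all redistributions is

$$\Big(2-\Theta\Big(\frac{\log(k\log N)}{\log N}\Big)\Big)L .$$

## 1 Introduction

When consecutive parts of an SPMD computation partition an array differently, the compiler must move the array from one layout to the other. It can schedule individual device-to-device transfers, or it can call collective operations. Collectives are attractive because they come already tuned for each platform, and XLA's partitioner relies on them [16].

Rink et al. [14] developed a theory of this second option. Their synthesizer first finds a cheapest *weak* sequence of collectives, which produces the right tiles on possibly the wrong devices. A permutation then sends the tiles where they belong. Their Near Optimality Theorem charges one output tile for this last step. For a redistribution that is weakly a single `alltoall`, the charge doubles the cost.

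It is natural to suspect that the charge comes from the restrictions of their calculus, which operates on whole tiles, forms device groups from mesh axes, and has no local reshapes. We lift all of these restrictions and keep one property: `alltoall` and `allgather` send equal amounts in both directions between any two devices. This property already forces the doubling.

Throughout, $N$ is the number of devices, $L$ is the output tile size, and cost is the total data transfer divided by $N$. Programs only copy data unless we say otherwise. Our contributions are as follows.

- We show that, for unreplicated arrays, the optimal cost with $k$ permutations is given exactly by a packing problem for trails in a directed graph. (Section 4)

- We prove a lower bound for redistributing a matrix from row tiles to block tiles on any $B\times A$ mesh, for every $k\le A$ and every tile size. When $B$ is a power of $A$, a construction matches it up to a lower-order term. For such meshes and $k=0$ we find the exact optimum, even when devices may compute on the data. (Section 5)

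- We prove that every redistribution with large enough tiles can save a fraction $\Omega(\log(k\log N)/\log N)$ of a tile from the cost $2L$, for $1\le k\le N$. When $N$ is a power of two, matrix redistributions show that this order is optimal. (Section 6)

In particular, with $N^{o(1)}$ permutations, no synthesizer can guarantee the weak optimum plus $\gamma L$ for a constant $\gamma<1$. Earlier factor-two lower bounds concern a communication pattern that must serve many different traffic matrices [5, 10]. Ours holds for a single redistribution that is known at compile time.

## 2 Background and motivation

### 2.1 Distributed array types

We use the notation of [14]. A *mesh* is a set of named axes with sizes, and its points are the devices. A distributed dimension $c\{x_1,\dots,x_p\}n$ cuts a dimension of size $n$ into blocks of size $c$. The device's coordinates along $x_1,\dots,x_p$, least significant first, give the index of the block that it holds.

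A *type* lists one such entry per dimension and uses each axis at most once. It is *unreplicated* if every array element lies on exactly one device. A *redistribution* $\tau_1\rightsquigarrow\tau_2$ changes the type of an array and keeps its global shape. We write $L$ for the number of elements in a tile of $\tau_2$.

### 2.2 Programs of collectives

A *program* is a finite sequence of steps, each consisting of *slots*. A slot travels from one device to a different one. It holds either padding or one array element that the sender had before the step. Between steps, devices may copy, rearrange and discard data at no cost, and memory is unlimited. At the end, each device must have its tile of $\tau_2$.

**Definition 2.1.** A step is *symmetric* if, for all devices $u,v$, it has as many slots from $u$ to $v$ as from $v$ to $u$. In a *permutation step*, each device sends to at most one device and receives from at most one device. Its messages may have different lengths.

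The *cost* of a program is its number of slots divided by $N$. We write $\mathrm{opt}_k$ for the least cost of a program that consists of symmetric steps and at most $k$ permutation steps.

An `alltoall` or `allgather` is a symmetric step, whatever buffer and device groups it uses. An `allpermute` is a permutation step, and `dynslice` is local. The cost model of [14] counts the same slots, and in addition the data that a device sends to itself. Hence every sequence of collectives in [14] is a program of no greater cost, and our lower bounds apply to it.

Unrestricted point-to-point transfers cost at most $L$. We measure programs against this baseline.

## 3 Challenge: avoiding the final permutation

The following redistribution will give all of our lower bounds.

**Example 3.1 (Row-to-block redistribution).** Let $A,B\ge2$ and $r,s\ge1$. Over the mesh $\{x:B,\ y:A\}$ with $N=AB$ devices, consider

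$$[\,r\{x,y\}(rN),\ \ sA\,]\ \rightsquigarrow\ [\,(rA)\{x\}(rN),\ \ s\{y\}(sA)\,].$$

The source splits the rows over all devices. The target splits the rows over $x$ and the columns over $y$. Both types are unreplicated, and $L=rsA$. The case $A=B=4$, $r=s=32$ is the first example in Figure 5 of [14].

A single `alltoall` gives a weak solution of cost $L$. A true solution permutes the tiles to exchange the roles of $x$ and $y$, and then performs the `alltoall`. This costs $2L$ in the model of [14], and at most $(2-1/A)L$ in ours.

The problem we study is whether a less rigid program can do much better.

> *Redistribution with few permutations: for given $\tau_1$, $\tau_2$ and $k$, determine $\mathrm{opt}_k$.*

A *swap* is a pair of opposite slots between two devices. Delivering each element by its own swap, with padding in the return slot, costs at most $2L$. The next example shows two ways of using the return slots.

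**Example 3.2 (Chaining swaps).** Suppose elements $e_1,e_2,e_3$ must travel $v_0\to v_1$, $v_1\to v_2$ and $v_2\to v_3$. Device $v_0$ swaps with $v_1$, giving $e_1$ and receiving $e_2$. It then swaps with $v_2$, giving $e_2$ and receiving $e_3$.

If $v_3=v_0$, all three elements have arrived, using four slots instead of six. Otherwise a permutation step can carry $e_3$ from $v_0$ to $v_3$, for five slots in total.

The next section shows that, for unreplicated types, there are no other savings.

> **Principle.** *Every element costs two slots. A chain of elements earns a refund of two slots if it closes up, and of one slot if a permutation joins its ends.*

## 4 Redistribution as trail packing

We state results and sketch the arguments in Sections 4–6. Complete proofs are in Appendix A.

### 4.1 Traffic graphs

For each device $v$ and each element of its target tile, choose a device $u$ that initially holds the element, and draw an arc $u\to v$. The result is a *traffic graph*: a directed multigraph with $NL$ arcs, possibly including loops. It is unique if $\tau_1$ is unreplicated.

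**Lemma 4.1.** *Every redistribution has a traffic graph in which all in-degrees and out-degrees equal $L$.*

### 4.2 Packings

A *trail* is a non-empty directed walk that repeats no arc. It is *closed* if it ends where it starts, and *open* otherwise.

**Definition 4.2.** A *$k$-packing* is a family of arc-disjoint trails for which there are partial injections $\pi_1,\dots,\pi_k$ on the devices such that every open trail, from $u$ to $v$ say, has $\pi_i(u)=v$ for some $i$. Its *gain* is twice the number of closed trails plus the number of open trails.

**Theorem 4.3 (Packing Theorem).** *Let $\Gamma_k$ be the largest gain of a $k$-packing in a traffic graph. Then*

$$\mathrm{opt}_k\le 2L-\Gamma_k/N,$$

*with equality if $\tau_1$ and $\tau_2$ are unreplicated.*

The inequality follows by treating each trail as in Example 3.2. For the converse, link two elements whenever they cross in a swap. A connected group of $n$ elements needs at least $n-1$ swaps. To use fewer than $2n$ slots, it must have no half-empty swap and at most one permutation slot. Full swaps leave the number of elements on each device unchanged, so the group contains a trail of the required kind.

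## 5 The cost of row-to-block redistribution

### 5.1 The traffic graph is a de Bruijn graph

In Example 3.1, give the device with coordinates $(i_x,i_y)$ the number $i_x+Bi_y$. Device $u$ initially holds the $u$-th group of $r$ rows. Device $v=i_x+Bi_y$ needs $s$ columns from each of the groups $Ai_x+j$ with $0\le j<A$. Moreover $Av\equiv Ai_x \pmod N$.

The traffic graph therefore consists of $\mu=rs=L/A$ parallel copies of each arc of the digraph

$$D:\qquad (Av+j)\bmod N\ \longrightarrow\ v\qquad(0\le v<N,\ \ 0\le j<A).$$

This is a generalized de Bruijn graph [8]. Put $\ell=\lfloor\log_AN\rfloor$. Walks of length at most $\ell$ in $D$ are almost determined by their ends.

**Lemma 5.1 (Few Walks Lemma).** *Let $0\le n'<n\le\ell$.*

*(a) For any $u,v$, there is at most one walk of length $n$ from $u$ to $v$ in $D$.*

*(b) Fewer than $2A^n$ vertices $v$ can be reached from a common vertex $u$ both by a walk of length $n$ and by a walk of length $n'$.*

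### 5.2 Trading permutations for data transfer

Define

$$F=1+\Big(1-\frac kA\Big)\frac{\ell-1}{\ell+1},\qquad \varepsilon=\frac{4}{\ell(\ell+1)}\sum_{j\ge1}\frac{j^3}{A^j}\ \le\ \frac{208}{\ell(\ell+1)A}.$$

**Theorem 5.2 (Trade-off Theorem).** *Consider the redistribution of Example 3.1, and let $0\le k\le A$.*

*(a) On every mesh, $\mathrm{opt}_k\ge(F-\varepsilon)L$.*

*(b) If $N=A^\ell$, then $\mathrm{opt}_k\le FL$. A program achieving this bound needs to store only $L$ elements per device between steps.*

For (a), long trails gain little per arc, and by Lemma 5.1 there are few short closed trails. The lemma also shows that a permutation typically serves only one short walk per device, and such a walk carries only $L/A$ trails. For (b), we decompose the remaining traffic into closed trails of length at most $\ell+1$ after removing $k$ suitable permutations.

**Example 5.3.** On a $256\times16$ mesh, the best program with one permutation costs between $1.43L$ and $1.47L$. Now fix $A$ and let $B$ grow. The lower bound for $k=1$ tends to $(2-1/A)L$. So the two-step solution in Example 3.1 is asymptotically optimal among all programs with one permutation.

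### 5.3 Computing on the data

Without permutations we can drop the assumption that slots carry copies. Let elements take values in a finite alphabet of at least two symbols. In a *coded program*, the slots are fixed in advance. Each carries one symbol, computed deterministically from the sender's initial tile and the symbols it has received. Every device must compute its target tile correctly for all inputs. This model includes a reduce-scatter performed by direct exchange, and an all-reduce performed as a reduce-scatter followed by an `allgather`.

Let $Z$ be the number of words of length $\ell+1$ over $A$ letters, counted up to rotation.

**Theorem 5.4 (Exact Cost Theorem).** *Consider Example 3.1 with $N=A^\ell$. The least cost of a coded program consisting only of symmetric steps is exactly*

$$2\big(1-Z/A^{\ell+1}\big)L,$$

*and a copying program attains it.*

The lower bound orders the devices so that almost all traffic moves forward. Symmetry then forces an equal number of backward slots. On the $4\times4$ mesh we have $Z=24$, so the optimum is $5L/4$.

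## 6 The worst case over all redistributions

The row-to-block redistribution is expensive because short walks in $D$ have few alternatives. We now show that no traffic graph can keep this up for long. Logarithms are to base two.

**Theorem 6.1 (Saving Theorem).** *Let $k,m\ge1$ be integers, and suppose that one of the following holds:*

*(i) $(km/32)^m>2N$ and $L\ge2kmN^2$;*

*(ii) $(k/32)^m>2N$.*

*Then every redistribution on $N$ devices with output tile size $L$ satisfies*

$$\mathrm{opt}_k\le\Big(2-\frac1{28m}\Big)L .$$

The proof greedily packs bundles of short trails with common ends. If it stops early, then the remaining short walks between two available devices can all be blocked by a small total weight of arcs. Splitting a random walk at a blocking arc gives a Catalan recurrence for the probability of reaching any one device. That probability turns out to be much smaller than $1/N$, which is impossible.

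Together with Theorem 5.2, this gives our main result.

**Theorem 6.2 (Price of Collectives).** *Let $N\ge4$ and $1\le k\le N$, and put $\lambda=\log N/\log(k\log N)$.*

*(a) Every redistribution on $N$ devices with $L\ge132N^3\log N$ satisfies*

$$\mathrm{opt}_k\le\Big(2-\frac1{1848\,\lambda}\Big)L.$$

*(b) If $N$ is a power of two, there are matrix redistributions on $N$ devices, with arbitrarily large $L$ and a weak solution of cost $L$, that satisfy*

$$\mathrm{opt}_k\ge\Big(2-\frac{109}{\lambda}\Big)L.$$

With a single permutation, the worst-case saving is thus a fraction $\Theta(\log\log N/\log N)$ of a tile. Under the assumptions of the theorem, saving a constant fraction on every redistribution requires $N^{\Omega(1)}$ permutations. Conversely, $N^\delta$ permutations suffice to save a fraction $\Omega(\delta)$, for $0<\delta\le1$.

## 7 Discussion

Our lower bounds are consistent with the Near Optimality Theorem of [14], which compares against the best sequence in that calculus. They concern the gap that its proof bridges, between the weak optimum and a correct program. Local reshapes, finer chunks, irregular device groups and extra memory cannot reduce the worst-case gap by a constant fraction. A compiler that needs such a reduction must issue polynomially many permutations, or use an asymmetric primitive such as a ragged all-to-all.

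Our cost measure ignores latency and network topology. The lower bounds remain valid if each step is charged for its busiest device. The upper bounds serve to show that the lower bounds are tight in our model. They use many pairwise steps and may leave devices idle, so we do not propose them as practical schedules. We claim no memory bound for the programs of Theorem 6.1, and we have not optimized the constants in Theorem 6.2.

We leave two questions open. One is the exact cost of Example 3.1 when the number of symmetric steps is bounded as well. The other is whether Theorem 5.2(a) holds for coded programs when $k\ge1$.

## 8 Related work

**Redistribution for machine learning.** Our types and cost measure come from Rink et al. [14], who leave aside a quantitative comparison with device-to-device transfers. Zhuang et al. [18] and Kandadi et al. [9] optimize resharding between device meshes. Yang [17, Theorem 6.2] characterizes the bandwidth-optimal time for resharding on a given network when arbitrary sends are available. These works study limits imposed by the network, whereas ours are imposed by the primitives. We know of no earlier lower bound of the latter kind for resharding.

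**Two-phase routing.** Valiant's load balancing [15] routes balanced traffic in two phases. Bader, Helman and JáJá [2] do this deterministically with two uniform all-to-all operations, at cost $2L+O(N^2)$. Keslassy et al. [10] and Dong, Wang and Yi [5] prove lower bounds approaching two for a fixed pattern that must serve all balanced traffic. Theorem 6.2(b) shows that two-phase routing is asymptotically optimal in the worst case even among programs of collectives tailored to one redistribution, provided that they use $N^{o(1)}$ permutations.

**Sorting by swaps.** Cayley [3] related the number of transpositions in a permutation to its cycles. Amir et al. [1] extended this to strings with repeated letters, using maximum cycle decompositions of Eulerian digraphs. That is the case $k=0$ of Theorem 4.3 without copying or padding. Our theorem adds those two features and the permutation steps.

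**De Bruijn graphs and network coding.** The decomposition of a de Bruijn graph into rotation classes is classical [6]. Theorem 5.4 combines Mykkeltveit's theorem [13, 4] with a decoding argument of the kind used for edge-cut bounds in network coding [7, 11]. The proof of Theorem 6.1 uses the standard duality for length-bounded flows and König's edge-colouring theorem [12].

## A Proofs of lemmas and theorems

### Proof of Lemma 4.1

Let the array have $S$ elements, and let source tiles have $L_1$ elements. Each element is held by $\rho_1=NL_1/S$ devices and needed by $\rho_2=NL/S$ devices. A source tile therefore accounts for $L_1\rho_2=\rho_1L$ arcs. Assign $L$ of them to each of its $\rho_1$ holders. All in-degrees equal $L$ by definition. ∎

### Proof of Theorem 4.3

*From packings to programs.* Take a packed trail $v_0,\dots,v_n$ whose arcs represent elements $e_1,\dots,e_n$. For $i=1,\dots,n-1$, device $v_0$ swaps with $v_i$, sending $e_i$ and receiving $e_{i+1}$. This swap is skipped if $v_i=v_0$.

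Afterwards $e_1,\dots,e_{n-1}$ have been delivered and $v_0$ holds $e_n$. A closed trail is now finished, with at most $2n-2$ slots. For an open trail, choose $i$ with $\pi_i(v_0)=v_n$, and send $e_n$ in the $i$-th of $k$ final permutation steps. This makes at most $2n-1$ slots.

Each arc outside the packing takes at most one padded swap. The total is at most $2NL$ minus the gain.

*From programs to packings.* Let both types be unreplicated, so that the $NL$ arcs correspond bijectively to the array elements. Fix a program with at most $k$ permutation steps.

For each element, trace its final copy back to its source. This gives a possibly empty chain of slots from the tail of its arc to the head. Call these slots *used*. Chains of distinct elements are disjoint, because a slot holds one element.

Pair the slots of each symmetric step into swaps. Form an undirected multigraph on the elements, with one edge for each swap whose two slots are both used. The edge joins the elements that use them.

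Let $C$ be a connected component with $n$ elements and $\sigma\ge n-1$ edges. Let $h$ count the swaps with exactly one used slot, that slot being used by an element of $C$. Let $p$ count the permutation slots used by elements of $C$. Assign these $2\sigma+2h+p$ slots to $C$. No slot is assigned twice. The *deficit* of $C$ is

$$2n-(2\sigma+2h+p)\ \le\ 2-2h-p .$$

Suppose the deficit is positive. Then $h=0$ and $p\le1$. Writing $\mathbf 1_v$ for the unit vector of device $v$, the chains telescope to give

$$\sum_{e\in C}\big(\mathbf 1_{\mathrm{head}(e)}-\mathbf 1_{\mathrm{tail}(e)}\big)=\sum_{\text{slots }u\to v\text{ used by }C}(\mathbf 1_v-\mathbf 1_u).$$

Since $h=0$, the symmetric slots on the right cancel in pairs. Two cases remain.

1. If $p=0$, the arcs of $C$ have equal in-degree and out-degree at every vertex. They contain a closed trail, whose gain 2 is at least the deficit.
2. If $p=1$, let the permutation slot go from $u$ to $v$. Then $u$ has one excess outgoing arc in $C$, $v$ has one excess incoming arc, and all other vertices are balanced. A maximal trail in $C$ starting at $u$ ends at $v$. Its gain 1 is at least the deficit.

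The trails obtained from different components form a $k$-packing, with the $\pi_i$ given by the permutation steps. The deficits therefore sum to at most $\Gamma_k$, and the program has at least $2NL-\Gamma_k$ slots. ∎

### Proof of Lemma 5.1

Follow a walk of length $n$ backwards from $v$. Such walks correspond bijectively to integers $0\le j<A^n$, and the walk with index $j$ starts at $(A^nv+j)\bmod N$. Since $A^n\le N$, the start determines $j$. This proves (a).

For (b), a common start gives $av\equiv j'-j\pmod N$, where $a=A^n-A^{n'}\ge1$. The right-hand side lies in a fixed interval of $b=A^n+A^{n'}-1$ integers. Let $d=\gcd(a,N)\le a$. At most $\lceil b/d\rceil$ integers of the interval are multiples of $d$. Each of them gives $d$ solutions $v$, and the other integers give none. So there are at most $b+d-1\le2A^n-2$ solutions. ∎

### Proof of Theorem 5.2

Put $g=\ell+1$ and $M=NL=\mu NA\ge\mu A^g$. Note that

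$$2-F=\frac2g+\frac kA\Big(1-\frac2g\Big).\tag{1}$$

The stated estimate of $\varepsilon$ follows from $A^{-j}\le2^{1-j}/A$ and $\sum_j j^32^{-j}=26$.

*Part (a).* Fix a $k$-packing. Define the *excess* of a trail of length $n$ as its gain minus $2n/g$. The total gain is at most $2M/g$ plus the sum of the positive excesses. Positive excess occurs only for closed trails with $n\le\ell$ and open trails with $n\le\ell/2$. Every trail projects to a walk in $D$, and at most $\mu$ packed trails project to the same walk. We distinguish three kinds of trails with positive excess.

1. *Closed trails.* By Lemma 5.1 with $n'=0$, there are fewer than $2A^n$ closed walks of length $n$ with a marked end vertex. Each arc of $D$ on a closed walk of length $n$ is the last arc of one of them. So fewer than $2\mu A^n$ arcs of the traffic graph lie on closed trails of length $n$, and the packing has fewer than $2\mu A^n/n$ such trails.

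   Put $j=g-n$. Each of these trails has excess $2j/g$. Since $j(g-j)\ge\ell$, the closed trails contribute at most
   $$M\sum_{j=1}^{\ell}\frac{4j}{g(g-j)}A^{-j}\ \le\ \frac{4M}{g\ell}\sum_{j\ge1}j^2A^{-j}.$$

2. *Open trails that project to a shortest walk between their ends.* There are at most $kN$ pairs of ends. By Lemma 5.1(a), each pair contributes at most one walk. Each trail has excess at most $1-2/g$. The contribution is at most
   $$\mu kN\Big(1-\frac2g\Big)=M\,\frac kA\Big(1-\frac2g\Big).$$

3. *Other open trails.* Such a trail has length $2\le n\le\ell/2$, and its ends are also joined by a walk of some length $1\le n'<n$. By Lemma 5.1(b), there are at most $2(n-1)A^n$ choices for its last vertex. There are then at most $k\le A$ choices for its first vertex, and these determine the projected walk.

   The excess is $(g-2n)/g$. Put $j=\ell-n$. Then $n-1\le j-1$, $g-2n\le j-1$ and $1\le2j/\ell$. The contribution is at most
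   $$M\sum_{2\le n\le\ell/2}\frac{2(n-1)(g-2n)}{g}A^{n-\ell}\ \le\ \frac{4M}{g\ell}\sum_{j\ge1}j(j-1)^2A^{-j}.$$

Since $j^2+j(j-1)^2\le j^3$, the first and third contributions sum to at most $\varepsilon M$. By (1), $\Gamma_k\le(2-F+\varepsilon)M$. Theorem 4.3 gives (a).

*Part (b).* Write each device number as $\ell$ digits in base $A$, least significant first. The arcs of $D$ are then the words of length $g$. Each word leads from its first $\ell$ letters to its last $\ell$ letters.

Colour a word by its digit sum modulo $A$. Each vertex has exactly one incoming and one outgoing arc of each colour, so each colour class is a permutation of the devices. Send the elements of $k$ colours directly, in $k$ permutation steps. This takes at most one slot for each of $Mk/A$ elements.

Rotating a word preserves its colour, so the remaining words split into rotation classes. A class of $d\le g$ words is a closed trail of length $d$ in $D$, and it yields $\mu$ closed trails in the traffic graph. By the construction for Theorem 4.3, these take at most $2-2/d\le2-2/g$ slots per element. The cost is at most

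$$\Big(\frac kA+\Big(1-\frac kA\Big)\Big(2-\frac2g\Big)\Big)L=FL .$$

In every step, each device receives as many elements as it sends, and it can discard those it has sent. This gives the memory bound. ∎

### Proof of Theorem 5.4

Keep $g=\ell+1$ and $M=NL=\mu A^g$. The $Z$ rotation classes give $\mu Z$ arc-disjoint closed trails. By Theorem 4.3, a copying program needs at most $2(M-\mu Z)$ slots.

For the lower bound we use the following theorem of Mykkeltveit [13]; see [4] for arbitrary finite alphabets.

> *There is a set of $Z$ words of length $g$ over $A$ letters such that every infinite word over these letters has a factor in the set.*

Removing these words from the arcs of $D$ leaves no cycle, since repeating a cycle would give an infinite word that avoids them. Order the devices so that every remaining arc goes from an earlier device to a later one. Fix the values of the $\mu Z$ elements on the removed arcs. Call a slot *forward* if it goes from an earlier device to a later one.

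We claim that the symbols in the forward slots determine the initial tile and all received symbols of every device. Argue from the last device to the first, and suppose the claim holds for all devices after $v$. Then their outputs and all symbols they send are determined. Each element initially on $v$ is either fixed or an output of a later device. Each slot received by $v$ is either forward or sent by a later device. This proves the claim for $v$.

The $M-\mu Z$ unfixed elements can take arbitrary values, so there are at least $M-\mu Z$ forward slots. All steps are symmetric, so exactly half of the slots are forward. The cost is at least $2(M-\mu Z)/N=2(1-Z/A^g)L$. ∎

### Proof of Theorem 6.1

Let $G$ be the regular traffic graph of Lemma 4.1. Put $n=2m$ and $c=\lceil L/(kn)\rceil$. Let $\theta=L/(km)$ under hypothesis (i), and $\theta=L/k$ under hypothesis (ii). In both cases

$$N(32\theta/L)^m<1/2.\tag{2}$$

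*Step 1: a greedy packing.* A *bundle* consists of $c$ arc-disjoint trails of length at most $n$ with a common start and a common end. The start may equal the end. Choose arc-disjoint bundles one at a time. Call a vertex *full* if it is the start of $k$ chosen bundles or the end of $k$ chosen bundles. Continue as long as the unused arcs contain a bundle whose start and end are not full. Let $b$ be the final number of bundles.

The pairs of ends form a bipartite multigraph of maximum degree at most $k$. By König's theorem it is a union of $k$ matchings. The chosen trails are therefore a $k$-packing of gain at least $bc$. Put

$$\beta=\frac{nbc}{NL}\ \ge\ \frac b{kN}.$$

If $\beta>1/14$, then $bc>NL/(28m)$, and Theorem 4.3 finishes the proof. We assume $\beta\le1/14$ and derive a contradiction.

*Step 2: blocking weights.* Let $u,v$ be vertices that are not full, possibly equal. We claim that there are weights $y_e\ge0$ on the unused arcs, of total at most $\theta$, with the following property. Every walk from $u$ to $v$ that has between 1 and $n$ arcs, all unused, has weight at least 1.

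Every such walk contains the arcs of a simple path from $u$ to $v$, or of a simple cycle through $u$ if $u=v$. Call these paths or cycles *routes*. There are at most $c-1$ arc-disjoint routes, since the greedy process has stopped.

Under (ii), give weight 1 to each arc of a maximal family of arc-disjoint routes. Every route meets this family, and the total weight is at most $n(c-1)<L/k$.

Under (i), merge parallel unused arcs into at most $N^2$ arcs with integer capacities. Consider the linear program for a maximum fractional packing of routes. A basic optimal solution uses at most $N^2$ routes. Rounding it down gives arc-disjoint routes and loses at most $N^2$. So the optimum is at most

$$c-1+N^2\le\frac L{2km}+\frac L{2km}=\theta .$$

An optimal dual solution, copied to the parallel arcs, gives the required weights.

*Step 3: a random walk.* Replace each chosen trail $v_0,\dots,v_q$ by a *shortcut* arc $v_0\to v_q$ and one *idle* loop at each of $v_1,\dots,v_{q-1}$. The resulting graph $G'$ again has all in-degrees and out-degrees equal to $L$. It has $bc$ shortcuts and at most $nbc$ new arcs in total.

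Start at a uniformly random vertex $X_0$ of $G'$, and repeatedly follow a uniformly random outgoing arc. This gives arcs $E_0,\dots,E_{n-1}$, where $E_t$ leads from $X_t$ to $X_{t+1}$. The transition matrix $Q$ is doubly stochastic, and each $E_t$ is uniform among the $NL$ arcs.

Call a time $t$ *good* if $E_t$ is an unused arc of $G$ and $X_t$ is not full. At most $2b/k$ vertices are full, so each time fails to be good with probability at most $3\beta$. By Markov's inequality, the probability that at least $m$ of the $2m$ times fail is at most $6\beta$. The probability that some $E_t$ is a shortcut is at most $nbc/(NL)=\beta$. Hence

$$\Pr[\text{no shortcut, and at least }m+1\text{ good times}]\ \ge\ 1-7\beta\ \ge\ 1/2.\tag{3}$$

*Step 4: a recurrence.* For $I=\{t_0<\dots<t_q\}\subseteq\{0,\dots,n-1\}$, let $\mathcal E_I$ be the event that

- no $E_t$ with $t_0\le t<t_q$ is a shortcut,
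- the times $t_0,\dots,t_{q-1}$ are good, and
- $X_{t_q}$ is not full.

This event depends only on the walk from $X_{t_0}$ to $X_{t_q}$. Define

$$p(I)=\max_{u,v}\ \Pr[\mathcal E_I,\ X_{t_q}=v\mid X_{t_0}=u].$$

For $q=0$ we have $p(I)\le1$. Let $q\ge1$ and fix $u,v$. We may assume that neither is full, since otherwise the probability is zero. Take the weights of Step 2 for $u,v$, extended by zero to the new arcs.

On the event in question, deleting the idle loops between times $t_0$ and $t_q$ leaves a walk of unused arcs from $u$ to $v$. It is non-empty because $t_0$ is good, so its weight is at least 1. Therefore

$$\Pr[\mathcal E_I,\ X_{t_q}=v\mid X_{t_0}=u]\ \le\ \sum_{t=t_0}^{t_q-1}\sum_e y_e\Pr[\mathcal E_I,\ E_t=e,\ X_{t_q}=v\mid X_{t_0}=u].$$

Suppose $t_a\le t<t_{a+1}$. Put $I_a^-=\{t_0,\dots,t_a\}$ and $I_a^+=\{t_{a+1},\dots,t_q\}$. The event $\mathcal E_I$ implies both $\mathcal E_{I_a^-}$ and $\mathcal E_{I_a^+}$. By the Markov property, the probability on the right is at most

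$$\Big(\sum_w p(I_a^-)\,Q^{t-t_a}(w,\mathrm{tail}(e))\Big)\cdot\frac1L\cdot\Big(\sum_{w}Q^{t_{a+1}-t-1}(\mathrm{head}(e),w)\,p(I_a^+)\Big)=\frac{p(I_a^-)\,p(I_a^+)}L .$$

The equality holds because both the columns and the rows of every power of $Q$ sum to 1. Summing over $e$ and $t$ gives

$$p(I)\le\frac\theta L\sum_{a=0}^{q-1}(t_{a+1}-t_a)\,p(I_a^-)\,p(I_a^+).$$

The Catalan numbers satisfy $\mathrm{Cat}_0=1$, $\mathrm{Cat}_q=\sum_{a<q}\mathrm{Cat}_a\mathrm{Cat}_{q-1-a}$ and $\mathrm{Cat}_q\le4^q$. Induction on $q$ therefore yields

$$p(I)\le \mathrm{Cat}_q\Big(\frac\theta L\Big)^q\ \prod_{a=0}^{q-1}(t_{a+1}-t_a).$$

*Step 5: the contradiction.* Take $q=m$. The $m$ gaps $t_{a+1}-t_a$ sum to less than $2m$, so their product is at most $2^m$. Summing over the last vertex gives

$$\Pr[\mathcal E_I]\le Np(I)\le N(8\theta/L)^m.$$

The event in (3) implies $\mathcal E_I$ for some $I$ of size $m+1$, and there are at most $4^m$ such sets. Hence $1/2\le N(32\theta/L)^m$, contradicting (2). ∎

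### Proof of Theorem 6.2

Put $z=k\log N$. Then $2\le z\le N^2$, so $1/2\le\lambda\le\log N$.

*Part (a).* Take $m=\lceil64\lambda\rceil\le66\lambda$. Since $\log z\le2\sqrt z$, we have

$$km/32\ \ge\ 2k\lambda\ =\ 2z/\log z\ \ge\ \sqrt z .$$

Thus $(km/32)^m\ge z^{32\lambda}=N^{32}>2N$. Also $2kmN^2\le132N^3\log N\le L$. Hypothesis (i) of Theorem 6.1 holds, and $28m\le1848\lambda$.

*Part (b).* If $\lambda<2$, the claimed lower bound is negative, and Example 3.1 with $A=2$ suffices. Otherwise $z^2\le N$. Let $A$ be the least power of two with $A\ge z$. Then $k\le A<2z\le z^2\le N$, so Example 3.1 is defined with $B=N/A$ and any $r,s$. Moreover

$$\ell+1>\frac{\log N}{\log A}\ge\frac\lambda2,\qquad \frac kA\le\frac1{\log N}\le\frac1\lambda,\qquad \varepsilon\le\frac{104}A\le\frac{104}\lambda .$$

By (1), $2-F+\varepsilon\le109/\lambda$. Theorem 5.2(a) completes the proof. ∎
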